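# From Linear to Gated: When Analytic Gradient Inversion Is Optimal among All Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who designs a model can make its gradient reveal a training record, and Differential Privacy limits how accurately that record can be read off. Riess et al. identified a single linear layer as the optimal attack of this kind. Their proof compares it only with other unbiased estimators built from the rows of a linear layer.

We compare it with every architecture, of any size, and every estimator. Let $N\ge3$ be the dimension of the record, $\sigma$ the noise multiplier, and $K$ a large absolute constant. For $\sigma\ge KN^{-1/4}$, the linear layer with a suitably shrunk estimator is **exactly and uniquely optimal**, which gives the minimax Mean Squared Error in closed form. For $\sigma\le K^{-1}(N\log N)^{-1/4}$, two ReLU units are strictly better. The noise level at which the linear layer stops being optimal is thus located within a factor $O((\log N)^{1/4})$. We also determine asymptotically how much a nonlinear architecture gains below that level.

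## I. Introduction

Analytic Gradient Inversion Attacks (AGIAs) modify a network so that its gradient contains a copy of the input [2–4]. DP-SGD [5] defends against them by clipping the gradient and adding Gaussian noise. To translate a noise level into a reconstruction error, one must know which modification is best for the adversary.

Riess et al. [1, Theorem IV.1] consider the estimator that rescales and averages the noisy rows of a linear layer, with the scaling factors known. They show that its variance is smallest when the network consists of that layer alone and clipping is saturated. The expected Mean Squared Error (MSE) is then $\sigma^2\|X\|^2$. They conclude that this attack is optimal in their threat model and that other network components cannot help [1, Corollaries IV.2 and IV.3].

The threat model permits much more than this argument covers. The adversary may use a biased estimator, and may arrange for the gradient to be any function of the record, with any number of coordinates. We study this unrestricted problem and make three contributions.

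- **Exact optimality.** For $\sigma\ge KN^{-1/4}$, no architecture improves on the linear layer by any amount. We compute the minimax error, identify all optimal gradient maps, and bound from below the cost of nonlinearity.
- **The exponent $1/4$ is sharp.** For $\sigma\le K^{-1}(N\log N)^{-1/4}$, a layer with two rows and a ReLU activation beats the linear layer, whichever estimator the latter uses.
- **The gain from nonlinearity.** With $\alpha=1/(N\sigma^2)$, the best architecture lowers the relative error by $(1+\alpha)^{-1}-e^{-\alpha}$, up to an explicit remainder. For bounded $\alpha$, the remainder is negligible as soon as $\sigma=o((N\log N)^{-1/4})$.

Section II reviews earlier work, and Section III formalizes the attack. Section IV states the results, Section V compares them with existing bounds, and Section VI discusses their limits. The main proofs are in the Appendix.

## II. Background

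### A. Related work

**Reconstruction bounds.** Balle et al. [6] introduced reconstruction robustness, which bounds the probability of a small error. Hayes et al. [7] and Kulynych et al. [8] sharpened it through hypothesis testing. For the expected error, Guo et al. [9] gave bounds against unbiased attacks.

The closest recent results on arbitrary attacks are the rate–distortion bounds of Cairney-Leeming, Bombari and Mondelli [10] and of Bourne and Allison [11]. The former also show that accurate reconstruction becomes possible when the zCDP budget is of the order of the dimension. These works do not determine the exact optimal error or the gradient map that attains it.

**Analog communication.** Choosing a gradient map amounts to choosing an encoder for a Gaussian channel with bounded energy and unlimited bandwidth. Linear encoding is optimal for a Gaussian source when source and channel have the same dimension [12]. Gastpar, Rimoldi and Vetterli [13] explained such cases through two matching conditions, one on the channel output and one on the posterior. Those conditions fail here, because the linear encoder does not meet the rate–distortion bound. For unequal dimensions, Akyol et al. [14] give necessary conditions and numerical designs. We know of no earlier proof that a linear encoder of a continuous source is globally optimal at positive signal-to-noise ratio with unlimited bandwidth.

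**Ideas we borrow.** The two defects in Section IV-B are weighted analogues of the conditions in [13]. Our four-point test is a spherical version of the linearity test of Blum, Luby and Rubinfeld [15]. The limit $e^{-\alpha}$ at fixed $\alpha$ is Shannon's classical energy–distortion tradeoff [16]. We add a remainder small enough to be informative near the threshold. The attack used for this sends a quantization index together with the residual, as in hybrid digital–analog coding [17]. Routing records to different rows by ReLU gates is familiar from [2–4].

### B. Differential Privacy

One step of DP-SGD on a record $X$ with gradient $G_X\in\mathbb R^d$ releases
$$
\frac{G_X}{\max(1,\|G_X\|/C)}+C\sigma Z,\qquad Z\sim\mathcal N(0,I_d). \tag{1}
$$
Here $C$ is the clipping norm. Norms are Euclidean, logarithms are natural, and $\mathrm{MSE}(X,\hat X)=\|X-\hat X\|^2/N$. Throughout, $N\ge3$ and
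$$
\mu=1/\sigma,\qquad s=1/\sigma^2,\qquad \alpha=s/N .
$$

## III. Gradient Inversion Attacks with Arbitrary Architectures

### A. Threat model

As in [1], the batch size is one and the adversary is granted the scale of the record. It knows $N$ and $r=\|X\|>0$, and nothing about the direction $u=X/r$. It chooses the model and the loss, possibly at random, observes (1), and applies any measurable estimator. Its risk is $\sup_{\|X\|=r}\mathbb E\,\mathrm{MSE}(X,\hat X)$.

Dividing (1) by $C\sigma$ gives
$$
Y=f(u)+Z,\qquad f:\mathbb S^{N-1}\to\mathbb R^d,\qquad \|f\|\le\mu .
$$
We call any such Borel function, for any finite $d$, a *gradient map*. Every gradient map arises from a loss, namely $\theta\mapsto C\sigma\langle\theta,f(X/r)\rangle$.

### B. The attack as an estimation problem

Let $U$ have the uniform law $\pi$ on $\mathbb S^{N-1}$, let $Y=f(U)+Z$, and put $m(Y)=\mathbb E[U\mid Y]$. Define
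$$
D(f)=\mathbb E\|U-m(Y)\|^2=1-\mathbb E\|m(Y)\|^2,\qquad D^*=\inf_{d,f}D(f).
$$
The minimax risk equals $r^2D^*/N$. Indeed, the worst-case risk is at least the average risk under $\pi$. Conversely, an adversary who first applies a uniformly random rotation to the record has the same risk at every record.

The linear layer of [1] is $f(u)=\mu u$. Let $a_N=I_{N/2}/I_{N/2-1}$ be the ratio of modified Bessel functions. The posterior mean for this map gives
$$
\hat X=r\,a_N(\mu\|Y\|)\frac{Y}{\|Y\|},\qquad
D_{\rm lin}=1-\mathbb E\,a_N\big(\sqrt{sW}\big)^2,\quad W\sim\chi^2_N(s). \tag{2}
$$
Here $\chi^2_N(s)$ is the noncentral chi-squared law. By symmetry, this estimator has constant risk.

## IV. Bounding the Success of All Architectures

### A. The optimal attack under DP

Write $f(u)=b+Au+h(u)$, where each coordinate of $h$ is orthogonal in $L^2(\pi)$ to the affine functions. The *nonlinearity* of $f$ is $\delta(f)=\mathbb E\|h(U)\|^2$.

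**Theorem IV.1.** *There is an absolute constant $K$ such that the following hold for every $N\ge3$.*

**(a)** *If $\sigma\ge KN^{-1/4}$, then every gradient map satisfies*
$$
D(f)\ \ge\ D_{\rm lin}+\frac{\delta(f)}{KN(1+s)}.
$$
*Hence the minimax risk is exactly $r^2D_{\rm lin}/N$, and (2) attains it. Moreover, $D(f)=D_{\rm lin}$ if and only if $f(u)=\mu Vu$ almost everywhere for a linear isometry $V:\mathbb R^N\to\mathbb R^d$.*

**(b)** *If $\sigma\le K^{-1}(N\log N)^{-1/4}$, then $D^*<D_{\rm lin}$. A linear layer with two rows followed by a ReLU already has $D(f)<D_{\rm lin}$.*

**(c)** *For every $\sigma>0$, with $\ell=\sqrt{(\log N)/N}$,*
$$
e^{-\alpha}-\frac1N\le D^*\le e^{-\alpha}+3\alpha\ell+20\ell^2,
\qquad
\frac1{1+\alpha}-\frac1N\le D_{\rm lin}\le\frac1{1+\alpha}.
$$

*Proof.* See Appendices D–F. ∎

### B. What additional parameters gain and what they cost

Part (a) follows by comparing two estimates. In this subsection, $\|f\|=\mu$ everywhere and $d\ge N$.

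Fix an orthogonal projection $\Pi=VV^\top$ of rank $N$, where $V$ is a linear isometry. Let $P$ be the law of $f(U)+Z$, let $Q$ be the law of $\mu VU+Z$, and put $R=dP/dQ$. The energy outside the range of $\Pi$ is
$$
\delta_\perp=\mathbb E\|(I-\Pi)f(U)\|^2 .
$$
Define
$$
\psi(t)=\log\mathbb E e^{\sqrt t\langle e_1,U\rangle},\qquad w(t)=2N\psi'(t),\qquad
\frac{d\pi_\theta}{d\pi}(u)=e^{\langle\theta,u\rangle-\psi(\|\theta\|^2)} .
$$
For an observation $y$, we write $t=s\|\Pi y\|^2$ and $w=w(t)$. Let $\rho_y$ be the posterior of $U$ given $f(U)+Z=y$, and let $\theta(y)=Nm(y)/w$. With $\phi(x)=x\log x-x+1$, define the nonnegative *defects*
$$
\mathcal E_1=\int w\,\phi(R)\,dQ,\qquad
\mathcal E_2=\int w\,\mathrm{KL}(\rho_y\|\pi_{\theta(y)})\,dP(y),\qquad
\mathcal E=\mathcal E_1+\mathcal E_2 .
$$
The first compares the output law with that of a linear layer. The second compares the posterior with the exponential form it has for a linear layer. The weight $w$ is chosen so that the next inequality has no additive remainder.

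**Proposition IV.2.** *For every $\sigma>0$,*
$$
N\big(D(f)-D_{\rm lin}\big)\ \ge\ 2\mathcal E-\frac sN\Big(1+\frac{2(s+1)}N\Big)\delta_\perp .
$$

*Proof.* See Appendix B. ∎

Taking $\delta_\perp=0$ gives a result valid at every noise level.

**Corollary IV.3.** *If clipping is always saturated and all gradients lie in one $N$-dimensional subspace, then $D(f)\ge D_{\rm lin}$.*

In general, energy placed in additional directions gains at most about $s/N$ per unit. The next result shows that it costs at least a constant times $1/(1+s)$ per unit. These rates balance at $s\asymp\sqrt N$.

**Proposition IV.4.** *There are absolute constants $c_0,K_1>0$ such that, if $s^2\le c_0N$ and the range of $\Pi$ contains that of $A$, then*
$$
\delta(f)+\delta_\perp\le K_1(1+s)\,\mathcal E .
$$

*Proof.* See Appendix C. ∎

### C. Repeated attacks

**Corollary IV.5.** *Suppose the adversary observes $T$ privatized gradients of the same record, from gradient maps fixed in advance. The minimax risk is that of a single step with noise multiplier $\sigma/\sqrt T$. In particular, repeating the linear layer, averaging and applying (2) at that noise level is optimal if $T\le K^{-2}\sigma^2\sqrt N$. It is suboptimal if $T\ge K^2\sigma^2\sqrt{N\log N}$.*

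*Proof.* Concatenating the maps gives one map of norm at most $\mu\sqrt T$. Conversely, any map $f$ with $\|f\|\le\mu\sqrt T$ is simulated by using $f/\sqrt T$ at each step and dividing the sum of the observations by $\sqrt T$. ∎

## V. Comparison with Existing Bounds

The table shows the relative error $\mathbb E\|X-\hat X\|^2/\|X\|^2$ as $N\to\infty$ with $\alpha$ fixed.

| Attack | Relative error | $\alpha=1$ | $\alpha=5$ |
|---|---|---|---|
| Linear layer, unbiased estimator [1] | $1/\alpha$ | 1 | 0.2 |
| Linear layer, estimator (2) | $1/(1+\alpha)$ | 0.5 | 0.167 |
| Best architecture | $e^{-\alpha}$ | 0.368 | 0.0067 |

The value $\sigma^2\|X\|^2$ from [1] is therefore not a lower bound against every adversary in the threat model.

Theorem IV.1(c) also resolves the difference between the last two rows when $\alpha\to0$. For bounded $\alpha$ we have $(1+\alpha)^{-1}-e^{-\alpha}\asymp\alpha^2$. If in addition $\sigma^4N\log N\to0$, then $\ell=o(\alpha)$, and so
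$$
D_{\rm lin}-D^*=(1+o(1))\Big(\frac1{1+\alpha}-e^{-\alpha}\Big).
$$

In our setting, the rate–distortion method of [10, 11] starts from $I(U;Y)\le s/2$. This inequality is strict for the linear layer, so that method cannot give the exact value in Theorem IV.1(a). The change of optimal architecture near $s=\sqrt N$ also occurs much earlier than the transition to accurate reconstruction at $s\asymp N$ studied in [10].

## VI. Discussion & Conclusion

The linear layer of [1] is optimal among all architectures when the noise multiplier is at least a constant times $N^{-1/4}$, provided its estimator is replaced by (2). Slightly below that scale, the adversary can reliably detect which row of a gated layer was active. The index of that row then carries information at no cost in gradient norm.

Several questions remain. We do not close the factor $(\log N)^{1/4}$ between parts (a) and (b). The constant in part (a) has not been optimized, and the value our proof gives is too large for direct use at common image sizes. Our criterion is the expected MSE, as in the optimality result of [1], and we do not identify the best architecture for a tail probability. Finally, Corollary IV.5 does not cover gradient maps chosen in response to earlier observations.

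## References

[1] A. Riess, K. Schwethelm, J. Kaiser, T. T. Mueller, J. A. Schnabel, D. Rueckert, A. Ziller. From mean to extreme: Formal differential privacy bounds on the success of real-world data reconstruction attacks. arXiv:2402.12861.

[2] L. Fowl et al. Robbing the Fed: Directly obtaining private data in federated learning with modified models. ICLR, 2022.

[3] F. Boenisch et al. When the curious abandon honesty: Federated learning is not private. IEEE EuroS&P, 2023.

[4] S. Feng, F. Tramèr. Privacy backdoors: Stealing data with corrupted pretrained models. ICML, 2024.

[5] M. Abadi et al. Deep learning with differential privacy. ACM CCS, 2016.

[6] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.

[7] J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. arXiv:2302.07225.

[8] B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. arXiv:2507.06969.

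[9] C. Guo, B. Karrer, K. Chaudhuri, L. van der Maaten. Bounding training data reconstruction in private (deep) learning. ICML, 2022.

[10] M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

[11] H. Bourne, R. F. Allison. From pixels to privacy-sensitive features: An information-theoretic framework for reconstruction bounds. arXiv:2610.13768.

[12] T. J. Goblick. Theoretical limitations on the transmission of data from analog sources. IEEE Trans. Inf. Theory, 1965.

[13] M. Gastpar, B. Rimoldi, M. Vetterli. To code, or not to code: Lossy source–channel communication revisited. IEEE Trans. Inf. Theory, 2003.

[14] E. Akyol, K. Viswanatha, K. Rose, T. Ramstad. On zero-delay source-channel coding. IEEE Trans. Inf. Theory, 2014.

[15] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci., 1993.

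[16] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. IRE Nat. Conv. Rec., 1959.

[17] U. Mittal, N. Phamdo. Hybrid digital–analog (HDA) joint source–channel codes for broadcasting and robust communications. IEEE Trans. Inf. Theory, 2002.

[18] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944.

[19] C. Müller. *Spherical Harmonics*. Springer, 1966.

## Appendix

### A. Notation and two auxiliary results

Let $\nu=\mathcal N(0,I_d)$ and $\Lambda(x)=x-\log(1+x)$. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. In the setting of Section IV-B, put
$$
L_u(y)=e^{\langle f(u),y\rangle-s/2},\qquad
\bar L=\mathbb E L_U=\frac{dP}{d\nu},\qquad
L_0=e^{\psi(t)-s/2}=\frac{dQ}{d\nu}.
$$
Thus $R=\bar L/L_0$ and $(d\rho_y/d\pi)(u)=L_u(y)/\bar L(y)$.

We use the inequality $\phi(x)\ge(\sqrt x-1)^2$. It implies $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ for probability densities.

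**Lemma A.1.** *The function $\psi$ is concave, and for $t\ge0$,*
$$
0\le\psi(t)\le\frac t{2N},\qquad \frac1{1+t/N^2}\le w(t)\le1,\qquad -\frac1{N^2}\le w'(t)\le0 .
$$

*Proof.* The product formula for Bessel functions [18, §15.41] gives $e^{\psi(t)}=\prod_k(1+t/j_k^2)$, where the $j_k$ are the positive zeros of $J_{N/2-1}$. The second and fourth moments of $\langle e_1,U\rangle$ are $1/N$ and $3/(N(N+2))$. Comparing Taylor coefficients shows that $p_k=2N/j_k^2$ satisfies
$$
\sum_kp_k=1,\qquad \sum_k\frac{p_k}{j_k^2}=\frac1{N(N+2)}.
$$
Since $w(t)=\sum_kp_k/(1+t/j_k^2)$, the claims follow by differentiation and Jensen's inequality. ∎

Let $U_1,U_2$ be independent and uniform, and put $S=U_1+U_2$. Given $S$, let $(U_3,U_4)$ be a conditionally independent copy of $(U_1,U_2)$. Then $(U_3,U_4)$ also has law $\pi\otimes\pi$, and $U_3+U_4=S$. Define
$$
H=f(U_1)+f(U_2)-f(U_3)-f(U_4).
$$
The affine part of $f$ cancels, so $H$ is unchanged when $f$ is replaced by $h$.

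**Lemma A.2.** $\mathbb E\|H\|^2\ge\frac29\,\delta(f)$.

*Proof.* Conditional independence and $\mathbb Eh(U)=0$ give
$$
\mathbb E\|H\|^2=4\delta(f)-8\,\mathbb E\big\|\mathbb E[h(U_1)\mid S]\big\|^2 . \tag{3}
$$
Put $c=\|S\|/2$ and $\omega=S/\|S\|$. Then $\omega$ is uniform and independent of $c$. Given $S$, the point $U_1$ is uniform on $\{u:\langle u,\omega\rangle=c\}$.

Expand $h=\sum_{k\ge2}h_k$ in spherical harmonics. By the Funk–Hecke formula [19], the average of $h_k$ over this set is $P_k(c)h_k(\omega)$, where $P_k$ is the Gegenbauer polynomial for $\mathbb S^{N-1}$ with $P_k(1)=1$. Hence
$$
\mathbb E\big\|\mathbb E[h(U_1)\mid S]\big\|^2=\sum_{k\ge2}\mathbb E[P_k(c)^2]\;\mathbb E\|h_k(U)\|^2 .
$$
By (3), it suffices to show that $\mathbb EP_k(c)^2\le17/36$ for $k\ge2$. Note that $c^2=(1+\langle U_1,U_2\rangle)/2$ has mean $1/2$ and variance $1/(4N)$.

If $N=3$, then $c$ has density $2c$ on $[0,1]$ and $P_k$ is the Legendre polynomial. Thus $\mathbb EP_k(c)^2\le2/(2k+1)\le2/5$.

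If $N\ge4$, we use Laplace's formula [19], $P_k(c)=\mathbb E_\xi(c+i\sqrt{1-c^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{N-2}$. For $k\ge2$ it gives $|P_k(c)|\le c^2+(1-c^2)/(N-1)$. Therefore
$$
\mathbb EP_k(c)^2\le\frac14\Big(1+\frac1{N-1}\Big)^2+\frac1{4N}\Big(1-\frac1{N-1}\Big)^2 .
$$
The right side equals $17/36$ for $N=4$. For $N\ge5$ it is at most $25/64+1/20<17/36$. ∎

### B. Proof of Proposition IV.2

Fix $y$ and write $\theta=Nm/w$. Bounding the concave function $\psi$ by its tangent at $t$ gives
$$
\mathrm{KL}(\rho_y\|\pi)-\mathrm{KL}(\rho_y\|\pi_\theta)
=\langle\theta,m\rangle-\psi(\|\theta\|^2)
\ge\frac{N\|m\|^2}{2w}-\psi(t)+\frac{wt}{2N}.
$$
The formula for the posterior gives
$$
\mathrm{KL}(\rho_y\|\pi)+\psi(t)=\int\langle f(u),y\rangle\,d\rho_y(u)-\log R(y).
$$
Combine these relations, multiply by $2w$, and integrate against $P$. Since $\int w\log R\,dP=\mathcal E_1+\int w\,dP-\int w\,dQ$, we obtain
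$$
N(1-D(f))\le\mathbb E\Big[2w\big(\langle f(U),Y\rangle-1\big)-\frac{tw^2}N\Big]+2\int w\,dQ-2\mathcal E . \tag{4}
$$
For $f(u)=\mu Vu$ we have $R=1$, $\theta(y)=\mu V^\top y$, $\rho_y=\pi_{\theta(y)}$ and $\|\theta(y)\|^2=t$. In that case (4) is an equality, with $\mathcal E=0$.

We next evaluate the expectation in (4) given $f(U)=v$. Put $z=\|\Pi v\|^2\in[0,s]$, and write $[F]_k=\mathbb EF(sW)$ for $W\sim\chi^2_k(z)$. For smooth $F$ such that $F$ and $F'$ grow at most polynomially,
$$
\frac d{dz}[F]_k=\tfrac12\big([F]_{k+2}-[F]_k\big)=s[F']_{k+2},
\qquad
\mathbb E[F(t)\,\Pi Y]=[F]_{N+2}\,\Pi v .
$$
The first equality comes from the Poisson mixture representation of $\chi^2_k(z)$. The second is integration by parts in an independent $\chi^2_2$ summand. The third follows by differentiating $[F]_N$ with respect to $v$.

Given $v$, the vectors $\Pi Y$ and $(I-\Pi)Y$ are independent. The conditional expectation is therefore
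$$
\Theta(z)=2z[w]_{N+2}+2(s-z-1)[w]_N-\frac1N[tw^2]_N .
$$
Differentiating and using Lemma A.1,
$$
\begin{aligned}
\Theta'(z)&=2s(s-z+1)[w']_{N+2}+2sz[w']_{N+4}-\frac sN[w^2+2tww']_{N+2}\\
&\ge-\frac{2s(s+1)}{N^2}-\frac sN .
\end{aligned}
$$
The linear map has $z=s$. Subtracting its equality from (4) gives
$$
N(D_{\rm lin}-D(f))\le\mathbb E[\Theta(z)-\Theta(s)]-2\mathcal E .
$$
The derivative bound and $\mathbb E[s-z]=\delta_\perp$ complete the proof. ∎

### C. Proof of Proposition IV.4

The density of $\pi_\theta\otimes\pi_\theta$ depends only on the sum of its two arguments. We use this to show that small defects force $f(U_1)+f(U_2)$ to depend almost only on $U_1+U_2$, and then apply Lemma A.2. Every error term must be bounded by a multiple of $\mathcal E$ or by a small multiple of $\delta(f)$.

Write $\delta=\delta(f)$, and set
$$
\beta=\frac1{1296},\qquad \lambda=\frac{s^2}N,\qquad p_0=e^{-N^2/(8s)},\qquad
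\zeta=3N\sqrt{p_0}=3Ne^{-N^{3/2}/(16\sqrt\lambda)} .
$$
Choose $c_0\le\beta^2/8$ so small that $\lambda\le c_0$ implies $N\zeta\le\beta^2/1024$ for every $N\ge3$. Then
$$
s\le N/8,\qquad p_0\le\beta,\qquad s^2\zeta\le\beta^2/1024 .
$$
Since $\delta,\delta_\perp\le s$, the proposition is immediate when $\mathcal E>c_0$. Assume from now on that $\mathcal E\le c_0$.

**Step 1: the output is close to pure noise.** For $\|v\|\le\mu$ we have $\mathbb Ee^{\|\Pi(v+Z)\|^2/4}\le2^{N/2}e^{s/2}\le e^N$. Hence
$$
\mathbb P\big(s\|\Pi(v+Z)\|^2>N^2\big)\le e^{N-N^2/(4s)}\le p_0 . \tag{5}
$$
Convexity of $\phi$, the bound $\phi(x)\le1+x\log x$, and $\psi\ge0$ give
$$
\int_{t>N^2}\phi(R)\,dQ
\le p_0+\mathbb E\big[\mathbf 1_{\{t>N^2\}}\big(s+\langle f(U),Z\rangle\big)\big]
\le(1+s)p_0+\mu\sqrt{p_0}\le\zeta .
$$
On $\{t\le N^2\}$ we have $w\ge1/2$. Therefore
$$
\Delta:=\mathrm{KL}(P\|Q)\le2\mathcal E_1+\zeta\le\beta^2/2 . \tag{6}
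$$
Also, $\int L_0^2\,d\nu=\mathbb Ee^{s\langle U_1,U_2\rangle}=e^{\psi(s^2)}\le e^{\lambda/2}$. Pinsker's inequality and Cauchy–Schwarz now give
$$
\mathrm{TV}(P,\nu)\le\sqrt{\Delta/2}+\tfrac12\sqrt{e^{\lambda/2}-1}\le\beta . \tag{7}
$$

**Step 2: almost all records are typical.** Let $\Sigma=\mathbb Ef(U)f(U)^\top$. Call $u$ *typical* if

1. $f(u)^\top\Sigma f(u)\le\beta$, and
2. $f(u)+Z$ lies in $\{t\le N^2,\ R>4\}$ with probability at most $\beta$.

We claim that
$$
\pi(u\text{ is not typical})\lesssim\mathcal E_1 . \tag{8}
$$
On $\{t\le N^2,R>4\}$ we have $w\phi(R)\ge R/8$, so this set has $P$-measure at most $8\mathcal E_1$. By Markov's inequality, condition 2 fails on a set of measure at most $8\mathcal E_1/\beta$.

For condition 1, put $\tau=\beta/(2s)$, which is at least $2\alpha$. Let $\kappa_i$ be the eigenvalues of $\Sigma$ exceeding $\tau$, with orthonormal eigenvectors $v_i$. If there are none, condition 1 always holds. Otherwise set
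$$
x_i=\frac{\kappa_i-\alpha}{1+\alpha}\ge\frac{\kappa_i}4,\qquad
B=\sum_i\frac{x_i}{(1+\alpha)(1+x_i)}\,v_iv_i^\top .
$$
Lemma A.1 gives $\int e^{\langle g,y\rangle}dQ\le e^{(1+\alpha)\|g\|^2/2}$ for every $g$. Averaging over $g\sim\mathcal N(0,B)$ yields
$$
\int e^{y^\top By/2}\,dQ\le\prod_i(1+x_i)^{1/2}.
$$
On the other hand, $\int y^\top By\,dP=\operatorname{tr}B(I+\Sigma)=\sum_ix_i$. The variational formula for relative entropy thus gives $\Delta\ge\frac12\sum_i\Lambda(x_i)$.

By (6), every $x_i$ is less than $1$. Since $\Lambda(x)\ge x^2/4$ on $[0,1]$, we get
$$
\sum_i\kappa_i^2\le128\Delta .
$$
The sum is nonempty, so $\Delta\ge\tau^2/128=\beta^2/(512s^2)\ge2\zeta$. Then (6) improves to $\Delta\le4\mathcal E_1$. Finally,
$$
f(u)^\top\Sigma f(u)\le\frac\beta2+\sum_i\kappa_i\langle v_i,f(u)\rangle^2,
$$
and the last sum has mean $\sum_i\kappa_i^2\le512\mathcal E_1$. Markov's inequality proves (8).

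**Step 3: a typical record has few bad partners.** Let
$$
\mathcal G=\{y:\ t\le N^2,\ R\le4,\ L_0\le2/\beta\}.
$$
On $\mathcal G$ we have $w/\bar L\ge\beta/16$. Call a pair $(u,u')$ *good* if
$$
\langle f(u),f(u')\rangle\ge-1\qquad\text{and}\qquad\mathbb P\big(f(u)+f(u')+Z\in\mathcal G\big)\ge\tfrac12 ,
$$
and *bad* otherwise. The definition is symmetric in $u$ and $u'$.

Let $u$ be typical. We have $\mathbb EL_0(f(u)+Z)=e^{\psi(s\|\Pi f(u)\|^2)}\le e^{\lambda/2}\le2$. Markov's inequality, (5) and condition 2 give $\mathbb P(f(u)+Z\notin\mathcal G)\le3\beta$.

By (7), replacing $Z$ with $f(U)+Z$ changes this probability by at most $\beta$:
$$
\mathbb P\big(f(u)+f(U)+Z\notin\mathcal G\big)\le4\beta .
$$
So the second requirement on $(u,u')$ fails for a set of $u'$ of measure at most $8\beta$. Condition 1 says that $\mathbb E\langle f(u),f(U)\rangle^2\le\beta$, so the first fails on a set of measure at most $\beta$. Thus
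$$
\pi\{u':(u,u')\text{ is bad}\}\le9\beta\qquad\text{for every typical }u. \tag{9}
$$

**Step 4: the four-point test.** Fix $y$, and let $p$ and $q$ be the densities of $\rho_y$ and $\pi_{\theta(y)}$ with respect to $\pi$. Then
$$
\mathbb E\Big(\sqrt{p(U_1)p(U_2)}-\sqrt{q(U_1)q(U_2)}\Big)^2\le2\,\mathrm{KL}(\rho_y\|\pi_{\theta(y)}),
$$
and the same holds for $(U_3,U_4)$. Since $q(U_1)q(U_2)=q(U_3)q(U_4)$, the triangle inequality gives
$$
\mathbb E\Big(\sqrt{p(U_1)p(U_2)}-\sqrt{p(U_3)p(U_4)}\Big)^2\le8\,\mathrm{KL}(\rho_y\|\pi_{\theta(y)}).
$$
Multiplying by $w$ and integrating against $P$, we obtain $\mathbb E\mathcal J\le8\mathcal E_2$, where
$$
\mathcal J=\int\frac w{\bar L}\Big(\sqrt{L_{U_1}L_{U_2}}-\sqrt{L_{U_3}L_{U_4}}\Big)^2d\nu .
$$

Put $F=f(U_1)+f(U_2)$. The measure $L_{U_1}L_{U_2}\,\nu$ equals $e^{\langle f(U_1),f(U_2)\rangle}\mathcal N(F,I_d)$. Hence
$$
\mathcal J=e^{\langle f(U_1),f(U_2)\rangle}\;\mathbb E_Z\Big[\frac w{\bar L}(F+Z)\,\big(1-e^{-\langle H,F+Z\rangle/2}\big)^2\Big].
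$$
Suppose that $(U_1,U_2)$ is good and $H\ne0$. The variable $\langle H,F+Z\rangle$ is Gaussian with standard deviation $\|H\|$. Its absolute value is therefore below $\|H\|/4$ with probability at most $1/4$. So with probability at least $1/4$, both $F+Z\in\mathcal G$ and $|\langle H,F+Z\rangle|\ge\|H\|/4$. It follows that
$$
\mathcal J\ge\frac\beta{64e}\big(1-e^{-\|H\|/8}\big)^2\gtrsim\min(\|H\|^2,1)\ge\frac{\|H\|^2}{1+16s},
$$
where we used $\|H\|^2\le16s$. This bound is trivial for $H=0$, and by symmetry it also holds when $(U_3,U_4)$ is good. Therefore
$$
\mathbb E\big[\|H\|^2\,\mathbf 1\{\text{at least one of the two pairs is good}\}\big]\lesssim(1+s)\mathcal E_2 . \tag{10}
$$

**Step 5: the remaining quadruples.** By (8) and $\|H\|^2\le16s$, quadruples containing an atypical point contribute $\lesssim s\mathcal E_1$ to $\mathbb E\|H\|^2$.

Now suppose all four points are typical and both pairs are bad. Use $\|H\|^2\le4\sum_i\|h(U_i)\|^2$. In the $i$-th term, keep only the conditions that $U_i$ is typical and that its own pair is bad. The partner of $U_i$ is independent of $U_i$, so by (9) these quadruples contribute at most $16\cdot9\beta\,\delta=\delta/9$.

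Combining these bounds with (10) and Lemma A.2 gives $\frac29\delta-\frac19\delta\lesssim(1+s)\mathcal E$. That is,
$$
\delta\lesssim(1+s)\mathcal E . \tag{11}
$$

**Step 6: the constant term.** Put $b_\perp=(I-\Pi)b$. Since $(I-\Pi)A=0$ and $\mathbb Eh(U)=0$, we have $\delta_\perp\le\|b_\perp\|^2+\delta$.

If $b_\perp\ne0$, let $v=b_\perp/\|b_\perp\|$. Then $\|b_\perp\|=\int\langle v,y\rangle(R-1)\,dQ$, and Cauchy–Schwarz gives
$$
\|b_\perp\|^2\le2\mathcal E_1\int\frac{\langle v,y\rangle^2}w\,d(P+Q).
$$
Under either model, given $U$, the variables $\langle v,Y\rangle$ and $w$ are independent. Moreover, $\mathbb E[\langle v,Y\rangle^2\mid U]\le1+s$, and Lemma A.1 gives $\mathbb E[1/w\mid U]\le1+s(N+s)/N^2\le2$. Thus $\|b_\perp\|^2\le8(1+s)\mathcal E_1$. Together with (11), this proves the proposition. ∎

### D. Proof of Theorem IV.1(a)

Append the coordinate $\sqrt{s-\|f(u)\|^2}$ to $f$, and append zero coordinates until $d\ge N$. This does not increase $D(f)$ and does not decrease $\delta(f)$. It therefore suffices to prove the inequality for the extended map, which has $\|f\|=\mu$.

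Choose $\Pi$ of rank $N$ with range containing that of $A$. The hypothesis says that $\lambda=s^2/N\le K^{-4}$. For large $K$ we have $\lambda\le c_0$, $s+1\le N$ and $s(1+s)/N\le2\sqrt\lambda$. Propositions IV.2 and IV.4 then give
$$
N(D(f)-D_{\rm lin})\ \ge\ \big(2-6K_1\sqrt\lambda\big)\mathcal E\ \ge\ \mathcal E\ \ge\ \frac{\delta(f)+\delta_\perp}{K_1(1+s)} .
$$
This proves the inequality, on taking $K\ge K_1$.

Suppose the original map has error $D_{\rm lin}$. Then so does its extension, and $\delta(f)=\delta_\perp=0$. Hence $f(u)=b+Au$ almost everywhere, with $b$ in the range of $\Pi$. The identity $\|b+Au\|^2=s$ on the sphere forces $A^\top b=0$ and $A^\top A=(s-\|b\|^2)I_N$.

We have $A\ne0$, because $D_{\rm lin}<1$. So $A$ has rank $N$ and the same range as $\Pi$, which forces $b=0$. Thus $A/\mu$ is an isometry. The appended coordinates are linear and nonnegative, so they vanish, and the original map has the claimed form.

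Conversely, if $f(u)=\mu Vu$, then $V^\top Y$ is sufficient and $D(f)=D_{\rm lin}$. ∎

### E. Proof of Theorem IV.1(b)

Use the loss $(C/r)\sum_{j=1}^2\mathrm{ReLU}(\langle W_j,X\rangle)$ at $W_1=e_1$, $W_2=-e_1$. Put $\xi=\langle e_1,U\rangle$, and let $J=1$ if $\xi>0$ and $J=2$ otherwise. The observation has two blocks in $\mathbb R^N$. The active block is $Y_J=\mu U+Z'$, with $Z'$ standard Gaussian and independent of $U$. The other block is pure noise.

**The gain from knowing $J$.** Let $m_0$ be the posterior mean function of the linear layer, and put
$$
\kappa=\mathbb E\big[\langle e_1,U-m_0(Y_J)\rangle\operatorname{sgn}\xi\big].
$$
The estimator $m_0(Y_J)+\kappa\operatorname{sgn}(\xi)e_1$ can be computed from $Y$ and $J$, and its error is $D_{\rm lin}-\kappa^2$.

Since $m_0(y)$ is a positive multiple of $y$,
$$
\mathbb E|\langle e_1,m_0(Y_J)\rangle|=\mathbb E[\xi\operatorname{sgn}(\mu\xi+Z'_1)]=\mathbb E\big[|\xi|\,(1-2\Phi(-\mu|\xi|))\big],
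$$
where $\Phi$ is the standard normal distribution function. Hence $\kappa\ge2\,\mathbb E[|\xi|\Phi(-\mu|\xi|)]$.

The density of $\xi$ is $c_N(1-x^2)^{(N-3)/2}$ with $c_N\ge1/2$, so it is at least $1/4$ for $|x|\le N^{-1/2}$. Put $x_0=1/(2\sqrt{N+s})$. The event $x_0\le|\xi|\le2x_0$ has probability at least $x_0/2$, and on it $\Phi(-\mu|\xi|)\ge\Phi(-1)>1/8$. Therefore
$$
\kappa\ge\frac{x_0^2}8=\frac1{32(N+s)} .
$$

**The cost of estimating $J$.** Let $\hat J$ index the block of larger norm. Chernoff's bound with $x=s/(16(N+s))$ gives
$$
\mathbb P(\hat J\ne J)\le(1-4x^2)^{-N/2}e^{-sx/(1+2x)}\le e^{4Nx^2-sx/2}\le e^{-s^2/(64(N+s))}.
$$
Use $\hat J$ in place of $J$ in the estimator above, and project the result onto the unit ball. Projection cannot increase the error, and it bounds the squared error by $4$. Thus
$$
D(f)\le D_{\rm lin}-\frac1{1024(N+s)^2}+4e^{-s^2/(64(N+s))}.
$$
The right side is less than $D_{\rm lin}$ when
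$$
\frac{s^2}{N+s}>64\log\big(4096(N+s)^2\big). \tag{12}
$$
The hypothesis is $s^2\ge K^4N\log N$. If $s\le N$, the left side of (12) is at least $\frac12K^4\log N$ and the right side is $O(\log N)$. If $s>N$, the left side is at least $s/2$, the right side is $O(\log s)$, and $s\ge K^2$. In both cases (12) holds for a large absolute $K$. ∎

### F. Proof of Theorem IV.1(c)

**Lower bounds.** This is the usual rate–distortion argument. The function $F(x)=e^{\psi(x^2)}$ satisfies $F''+(N-1)F'/x=F$. Its logarithmic derivative $a_N$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, and
$$
0\le a_N'(x)=1-a_N(x)^2-(N-1)a_N(x)/x .
$$
Hence $a_N^{-1}(z)\ge(N-1)z/(1-z^2)$. Any law $\rho$ on the sphere with mean $m$ therefore satisfies
$$
\mathrm{KL}(\rho\|\pi)\ge\sup_{x\ge0}\{x\|m\|-\log F(x)\}=\int_0^{\|m\|}a_N^{-1}(z)\,dz\ge-\frac{N-1}2\log(1-\|m\|^2).
$$
Applying this to the posterior and using Jensen's inequality gives $D(f)\ge e^{-2I(U;Y)/(N-1)}$.

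For every gradient map, $I(U;Y)\le s/2$. For the linear layer, $I(U;Y)\le\frac N2\log(1+\alpha)$. Both lower bounds now follow from $x^{N/(N-1)}\ge x-1/N$ on $[0,1]$.

**Upper bound for the linear layer.** If $\|v\|\le1$ and $Z\sim\mathcal N(0,I_N)$, then
$$
\mathbb E\Big\|v-\frac\mu{N+s}(\mu v+Z)\Big\|^2=\frac{N^2\|v\|^2+sN}{(N+s)^2}\le\frac1{1+\alpha}. \tag{13}
$$
In particular, $D_{\rm lin}\le1/(1+\alpha)$.

**A gated layer.** Set
$$
k=N+1,\quad x=2\sqrt{(k+2s)\log N},\quad \alpha'=\max\Big(0,\frac{s-x}k\Big),\quad \varrho^N=N^4e^{-k\Lambda(\alpha')/2}.
$$
We claim that
$$
D^*\le\frac{\min(1,\varrho^2)}{1+\alpha}+\frac{12}N . \tag{14}
$$
For $\varrho\ge1$ this follows from (13). Suppose $\varrho<1$, so that $\alpha'>0$.

For a unit vector $\omega$, the ball of radius $\varrho$ about $\sqrt{1-\varrho^2}\,\omega$ contains a spherical cap whose base is an $(N-1)$-ball of radius $\varrho$. Let $b_n$ be the volume of the unit $n$-ball, so that $b_N\le2b_{N-1}$. The area of the cap is at least that of its base, so its $\pi$-measure is at least $\varrho^{N-1}b_{N-1}/(Nb_N)\ge\varrho^N/(2N)$.

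Choose $n=\lceil N^2\varrho^{-N}\rceil$ such balls independently and uniformly. The expected uncovered measure is at most $e^{-N/2}\le1/N$. Fix centres $c_1,\dots,c_n$ that achieve this bound.

The gradient has $n$ blocks in $\mathbb R^k$. If $u$ is uncovered, all blocks are zero. Otherwise let $J$ index the first ball containing $u$, and put $v=(u-c_J)/\varrho$. Block $J$ is then $\mu\big(v,\sqrt{1-\|v\|^2}\big)$, and the others are zero.

The decoder selects the observed block of largest norm. For covered $u$, the Chernoff bounds for chi-squared variables give
$$
\mathbb P\big(\chi^2_k(s)\le k+s-x\big)\le e^{-x^2/(4(k+2s))}=\frac1N,
$$
$$
n\,\mathbb P\big(\chi^2_k\ge k+s-x\big)\le n\,e^{-k\Lambda(\alpha')/2}\le\frac2{N^2}\le\frac1N .
$$
Thus, outside an event of probability $3/N$, the record is covered and $J$ is identified.

The decoder estimates $v$ as in (13) and projects $c_J+\varrho\hat v$ onto the unit ball. With the correct index, the expected squared error is at most $\varrho^2/(1+\alpha)$. In all cases the squared error is at most $4$. This proves (14).

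It remains to estimate $\varrho$. We have $0\le\alpha-\alpha'\le\alpha/N+x/k\le3(1+\alpha)\ell$. Since $\Lambda$ is convex and $\Lambda'(\alpha)=\alpha/(1+\alpha)$, it follows that $\Lambda(\alpha')\ge\Lambda(\alpha)-3\alpha\ell$. Hence
$$
\log\varrho^2\le-\Lambda(\alpha)+3\alpha\ell+8\ell^2 .
$$
For $p,z\ge0$ we have $\min(1,pe^z)\le p+z$. Also, $e^{-\Lambda(\alpha)}/(1+\alpha)=e^{-\alpha}$ and $1/N\le\ell^2$. Substituting into (14) gives $D^*\le e^{-\alpha}+3\alpha\ell+20\ell^2$. ∎
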